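\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Concavity and Nonconcavity of Optimal Multi-Item Auction Revenue in the Number of Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the optimal Bayesian revenue from selling several goods to $n$ i.i.d.\ bidders is concave in $n$ whenever values have finite means and are additive subject to a commonly known matroid constraint. This covers additive and unit-demand bidders, requires no hazard rate condition and allows any correlation among a bidder's values. We then prove converses, each holding on an arbitrary finite range of $n$, up to an affine function of $n$ and an arbitrarily small error. With two goods and i.i.d.\ additive bidders, every concave sequence arises as optimal Bayesian revenue, and \emph{every} sequence arises as optimal dominant-strategy revenue. Every sequence also arises as optimal Bayesian revenue when bidders have diminishing marginal values for sufficiently many identical units. As an application, an auctioneer with a convex recruiting cost can safely recruit i.i.d.\ additive bidders one at a time if she uses optimal Bayesian mechanisms, but not in general if she requires dominant strategies.
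\end{abstract}

\section{Introduction}
In this paper, I ask whether an auctioneer who sells several goods optimally faces diminishing returns to the number of bidders.

For one good, the question is well understood. \citet{watt2021} proves that the top order statistics of a monotone hazard rate distribution have expectations that are concave in the sample size. He concludes that a second-price auctioneer with a convex cost of attracting bidders, a problem also studied by \citet{szech2011}, may recruit them one by one. \citet{dughmi2012} prove that optimal revenue is submodular in the set of bidders in matroid markets where each bidder's private information is a single number. These arguments rest on formulas for revenue in terms of order statistics or of the virtual values of \citet{myerson1981}. With several goods, comparable formulas are available only in special cases, and revenue depends on whether truthful bidding must be a Bayesian equilibrium or a dominant strategy. For instance, \citet{yao2017} computes both revenues for two goods with i.i.d.\ binary values, and \citet{yin2026} finds the order of their difference for uniform values.

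I show that the optimal auction need not be known in order to answer the question. Returns are always diminishing when incentives are Bayesian, the added bidders are identically distributed, and values are additive up to a known matroid constraint (Theorem~\ref{thm:concave}). With only two goods, every concave shape occurs. If we instead require dominant strategies, allow the added bidders to differ, or allow diminishing marginal values for identical units, then every shape occurs, concave or not (Theorems~\ref{thm:two} and~\ref{thm:other}). Here a shape is prescribed for finitely many market sizes and is matched, to any desired accuracy, by revenue net of an affine recruiting cost.

\section{Mathematical Preliminaries}
Let $M$ be a finite set of goods, where good $j$ has integer supply $s_j\ge1$. An \emph{allocation} gives each bidder a subset of $M$, with good $j$ going to at most $s_j$ bidders. A \emph{valuation} is a nondecreasing function $v:2^M\to\R_+$ with $v(\emptyset)=0$. For a lottery $\pi$ over subsets of $M$, we write $v(\pi)$ for its expected value. Bidders are risk neutral, have quasilinear utility and privately know their valuations. These are drawn independently across bidders from commonly known distributions with $\E\, v(M)<\infty$.

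Let $\I$ be a commonly known, nonempty family of subsets of $M$ that is closed under taking subsets. A valuation is \emph{$\I$-additive} if there are values $v_j\ge0$ such that
\[ v(S)=\max\Big\{\sum_{j\in S'}v_j : S'\subseteq S,\ S'\in\I\Big\}. \]
A \emph{matroid bidder} has an $\I$-additive valuation, where $\I$ is the family of independent sets of a matroid. Examples are \emph{additive} bidders ($\I=2^M$), unit-demand bidders and bidders who can use at most $k$ goods. The joint distribution of $(v_j)_{j\in M}$ is unrestricted apart from having finite means. We identify an $\I$-additive valuation with its vector of values.

A \emph{mechanism} measurably maps reports, taken from the supports of the distributions, to a lottery over allocations and to payments, which we assume have finite interim and ex ante expectations. It is \emph{Bayesian} if truthful reporting is optimal and gives nonnegative utility for every type, in expectation over the lottery and the truthful reports of the other bidders. It is \emph{dominant-strategy} if the same holds for every fixed profile of the others' reports, in expectation over the lottery alone. We write $B$ and $D$ for the suprema of expected revenue over these two classes, so that $D\le B<\infty$. To display the dependence on the number $n$ or the set $S$ of bidders, we write $B(n)$ or $B(S)$, and similarly for $D$. A sequence $g$ is \emph{concave} if $g(n-1)+g(n+1)\le 2g(n)$ wherever all three terms are defined.

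We use three standard facts about matroids (see \citealp{schrijver2003}, Chapters 39--41). The \emph{polytope} of a matroid is the convex hull of the indicator vectors $\one_S$ of its independent sets.
\begin{enumerate}[label=(M\arabic*)]
\item If a family $\I$ as above is not a matroid, there are $I,J\in\I$ with $|I\setminus J|=1$ and $J\setminus I=\{a,b\}$, $a\ne b$, such that neither $I\cup\{a\}$ nor $I\cup\{b\}$ is in $\I$.
\item For a matroid with rank function $\rho$ and any $\omega\in\R^M$, the greedy algorithm gives
\[ \max_{S\in\I}\sum_{j\in S}\omega_j=\int_0^\infty\rho(\{j:\omega_j>\tau\})\,\mathrm{d}\tau. \]
\item The convex hull of the indicator vectors of the common independent sets of two matroids is the intersection of their polytopes \citep{edmonds1970}.
\end{enumerate}

\section{Main Results}
We begin with the positive result. It allows the new bidders to join incumbents who have their own matroids and distributions.

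\begin{theorem}\label{thm:concave}
Optimal Bayesian revenue has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Fix any supplies and any finite, possibly empty, group of matroid bidders. Let $B(n)$ be the optimal Bayesian revenue when $n$ further matroid bidders, with a common matroid and a common distribution, join the group. Then $B(n)$ is nondecreasing and concave in $n$ for $n\ge0$.
\item If $\I$ is not a matroid, there are supplies and a distribution of $\I$-additive valuations for which the revenues from i.i.d.\ bidders satisfy $B(1)+B(3)>2B(2)$.
\end{enumerate}
\end{theorem}

To prove (a), we will combine a mechanism for $n-1$ new bidders and a mechanism for $n+1$ new bidders into a mechanism for $n$ new bidders that earns their average revenue. This requires a way of exchanging goods between two allocations. Fix a finite set $I$ of bidders with matroids $\I_i$. For $r\in\mathbb{Z}_+^M$, let $\X(r)\subseteq\R^{I\times M}$ be the convex hull of the vectors $(\one_{S_i})_{i\in I}$ with $S_i\in\I_i$ and $\sum_i\one_{S_i}\le r$.

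\begin{lemma}\label{lem:exchange}
If $\alpha,\beta\in\mathbb{Z}_+^M$ and $\alpha+\beta\le s$, then $\X(s)+\X(s-\alpha-\beta)\subseteq\X(s-\alpha)+\X(s-\beta)$.
\end{lemma}
This is a form of the familiar fact that goods are substitutes for such bidders. The proof uses the lattice argument on prices found in \citet{ausubel2002}.

\begin{proof}
Both sides are polytopes, so it suffices to compare their support functions. Fix $\phi\in\R^{I\times M}$ and let $W(r)=\max_{x\in\X(r)}\phi\cdot x$. Apply (M3) to the direct sum of the $\I_i$ and the partition matroid that allows $r_j$ pairs $(i,j)$ for each $j$. It shows that $x\in\X(r)$ exactly when each $x_i$ is in the polytope of $\I_i$ and $\sum_ix_i\le r$. By linear programming duality and (M2),
\[ W(r)=\min_{p\in\R_+^M}\,[\,p\cdot r+U(p)\,],\qquad U(p)=\sum_{i\in I}\int_0^\infty\rho_i(\{j:\phi_{ij}-p_j>\tau\})\,\mathrm{d}\tau. \]
The sets in the integrand at the coordinatewise minimum $p\wedge q$ and maximum $p\vee q$ are the union and the intersection of those at $p$ and $q$. Rank functions are submodular, so $U(p\wedge q)+U(p\vee q)\le U(p)+U(q)$. If $p$ and $q$ attain the minima for $s-\alpha$ and $s-\beta$, then
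\begin{align*}
W(s-\alpha)+W(s-\beta)&=(p+q)\cdot s-p\cdot\alpha-q\cdot\beta+U(p)+U(q)\\
&\ge(p\wedge q)\cdot s+U(p\wedge q)+(p\vee q)\cdot(s-\alpha-\beta)+U(p\vee q)\\
&\ge W(s)+W(s-\alpha-\beta).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concave}(a)]
Revenue is nondecreasing because a new bidder can be ignored.

We may restrict attention to mechanisms that give each bidder $i$ only sets in $\I_i$. Indeed, replacing her set by its best independent subset under her report leaves her truthful utility unchanged and cannot raise her utility from a misreport. In such a mechanism, a bidder with values $v$ who reports $v'$ has interim utility $v\cdot X_i(v')-P_i(v')$, where $X_i$ is her vector of interim winning probabilities and $P_i$ is her interim payment. Her Bayesian incentive and participation constraints are therefore linear in $(X_i,P_i)$.

Fix $n\ge1$ and let $I$ consist of the fixed group and $n-1$ of the new bidders. Let $a$ and $b$ be two more new bidders. Take Bayesian mechanisms $\mathcal{M}^-$ for $I$ and $\mathcal{M}^+$ for $I\cup\{a,b\}$, with interim rules $(X_i^-,P_i^-)$ and $(X_i^+,P_i^+)$. We define a mechanism for $I$ and a single entrant.
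\begin{enumerate}
\item Collect the reports and toss a fair coin to assign the entrant the role of $a$ or of $b$. Draw a report for the unused role independently from the common distribution.
\item Simulate $\mathcal{M}^-$ and $\mathcal{M}^+$ on these reports, obtaining allocations $S^-$ and $S^+$. Put $\alpha=\one_{S_a^+}$ and $\beta=\one_{S_b^+}$.
\item By Lemma~\ref{lem:exchange}, choose $x^a\in\X(s-\alpha)$ and $x^b\in\X(s-\beta)$ with
\begin{equation}\label{eq:split}
x_i^a+x_i^b=\one_{S_i^-}+\one_{S_i^+}\quad\text{for all }i\in I.
\end{equation}
The choice is fixed in advance for each of the finitely many pairs $(S^-,S^+)$.
\item If the entrant has role $a$, give her $S_a^+$ and serve $I$ from the remaining supply $s-\alpha$ by a lottery over independent sets with mean $x^a$. If she has role $b$, use $S_b^+$ and $x^b$ instead.
\item Charge the entrant the payment of her role in $\mathcal{M}^+$. Charge each $i\in I$ the average of her payments in $\mathcal{M}^-$ and $\mathcal{M}^+$.
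\end{enumerate}
The entrant's interim rule is $\frac12(X_a^+,P_a^+)+\frac12(X_b^+,P_b^+)$. Now fix any report of a bidder $i\in I$ and let the others be truthful. Under either outcome of the coin, the reports in roles $a$ and $b$ are independent draws from the common distribution. Hence $(S^-,S^+)$, and with it $(x^a,x^b)$, is independent of the coin. By \eqref{eq:split}, the interim rule of $i$ is $\frac12(X_i^-,P_i^-)+\frac12(X_i^+,P_i^+)$.

Each interim rule is thus an average of two rules that satisfy the bidder's constraints, so the new mechanism is Bayesian. Its revenue is the average of the revenues of $\mathcal{M}^-$ and $\mathcal{M}^+$. Taking suprema gives $2B(n)\ge B(n-1)+B(n+1)$.
\end{proof}

\begin{remark}
The construction also averages expected surplus, so the same proof gives concavity of the optimal value of any convex combination of revenue and surplus. It does not preserve dominant strategies: conditional on the entrant's report, $(S^-,S^+)$ need not be independent of the coin.
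\end{remark}

\begin{remark}
Where the strong duality theorems of \citet{cai2016} or \citet{kolesnikov2022} apply, they offer another route to (a) for additive bidders, through expected maxima of virtual values. I am not aware that this consequence has been stated before.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:concave}(b)]
Take $I,J,a,b$ from (M1). Let goods $a$ and $b$ have supply one and all other goods have supply three. With probability $1/2$ a bidder is \emph{broad} and has value $1$ for each good in $I\cup J$. With probability $1/4$ each, she has value $1$ for $a$ only or for $b$ only. All remaining values are zero.

With $n\le3$ bidders, every broad bidder can be given $I$. A broad bidder's value exceeds $|I|$ only if she receives both $a$ and $b$, and it is at most $|I|+1$, which $J$ achieves. So the maximal surplus with $k$ broad bidders is $k|I|+2$ if both of the other types are present and $k|I|+1$ otherwise. The auctioneer collects all of it by allocating efficiently, giving each bidder only an independent set of goods for which she reports value $1$, and charging $1$ per good. No report then gives positive utility, and the truth gives zero. Thus
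\[ B(n)=\tfrac12n|I|+1+\Pr(\text{both single-good types are present}). \]
For $n=1,2,3$ the probability is $0$, $1/8$ and $9/32$, so $B(1)+B(3)-2B(2)=1/32$.
\end{proof}

We next ask which shapes revenue can take. For the rest of this section, every good has supply one and $N\ge3$ is fixed. Say that $g:\{1,\dots,N\}\to\R$ is \emph{attainable by $B$} within a class of valuations if, for every $\eta>0$, there are a finitely supported distribution on the class and constants $c_0,c_1\ge0$ such that, with i.i.d.\ bidders,
\[ |B(n)-c_0-c_1n-g(n)|<\eta\qquad\text{for }n=1,\dots,N. \]
Attainability by $D$ is defined in the same way. In words, $g$ is arbitrarily close to the objective of an auctioneer with an affine cost of attracting bidders. The cost has no effect on second differences, so any strict inequalities among the second differences of $g$ and zero hold for revenue itself under some distribution.

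\begin{theorem}\label{thm:two}
Consider additive valuations for two goods, and let $g:\{1,\dots,N\}\to\R$.
\begin{enumerate}[label=(\alph*)]
\item The function $g$ is attainable by $B$ if and only if it is concave.
\item Every $g$ is attainable by $D$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $N\ge4$, both parts fail with one good. By \citet{myerson1981}, in that case $B(n)=D(n)=\int_0^\infty(1-\Phi^n(x))\,\mathrm{d}x$, where $\Phi$ is the distribution function of the ironed virtual value. Hence $2B(n)-B(n-1)-B(n+1)=\int_0^\infty\Phi^{n-1}(1-\Phi)^2\,\mathrm{d}x$, which is nonnegative and also nonincreasing in $n$.
\end{remark}

The proof needs a large family of auctions whose optimal revenue we can compute. We obtain one by adding rare types with very high values, a device used for a single buyer by \citet{hart2019}. Rare types almost never compete for the goods. They matter because they can imitate the other types, and the rents that this earns them make the auctioneer's payoff a nonlinear function of the other types' allocations.

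Give bidder $i$ a distribution of \emph{ordinary} valuations with finite support $T_i$, and a list of distinct valuations $w_{i1},\dots,w_{iK_i}$ with $w_{ik}(M)>0$. Call the list \emph{balanced} if the set function $K_iw_{ik}-\sum_{l\ne k}w_{il}$ is nondecreasing for each $k$. A list of length one is balanced. So is a list of additive valuations $L\one+d_k$, for fixed distinct vectors $d_k$ and large $L$. In the \emph{$\eps$-market}, bidder $i$ draws an ordinary valuation with probability $1-\eps$ and has the \emph{rare} valuation $w_{ik}/\eps$ with probability $\eps/K_i$ for each $k$. Let $B_\eps$ and $D_\eps$ be its optimal revenues.

A \emph{rule} $\pi$ assigns a lottery over allocations to each profile $v$ of ordinary valuations, with $\pi_i(v)$ denoting bidder $i$'s lottery. It is \emph{self-selecting} if $v'(\pi_i(v))\le v_i(\pi_i(v))$ for all $i$, $v$ and $v'\in T_i$. Define
\[ H_i(v_{-i})=\min_{k,\ v'\in T_i}\big[w_{ik}(M)-w_{ik}(\pi_i(v',v_{-i}))\big],\qquad
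\Psi(\pi)=\sum_i\E\big[v_i(\pi_i(v))+H_i(v_{-i})\big], \]
where the expectation is over ordinary profiles. The function $\Psi$ is continuous and concave on the compact convex set of rules.

\begin{lemma}\label{lem:rare}
Suppose that every list is balanced, and let $\eps\to0$.
\begin{enumerate}[label=(\alph*)]
\item $\limsup D_\eps\le\max_\pi\Psi(\pi)$.
\item $\liminf D_\eps\ge\Psi(\pi)$ for every self-selecting rule $\pi$.
\item If each $T_i$ is a singleton, then $B_\eps$ and $D_\eps$ both converge to $\max_\pi\Psi(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C$ bound all the ordinary valuations and all the $w_{ik}$, and let $n$ be the number of bidders. First consider one bidder choosing from a menu, and drop her index. Suppose rare type $l$ optimally chooses lottery $\lambda_l$ at price $P_l$, and let $(\lambda,P)$ be any option on the menu. For any $k$ and all $l\ne k$, incentive compatibility gives
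\[ \eps P_l\le w_l(M)-w_l(\lambda_k)+\eps P_k,\qquad \eps P_k\le w_k(\lambda_k)-w_k(\lambda)+\eps P. \]
It follows that
\[ \eps\sum_lP_l\le\sum_{l\ne k}w_l(M)+\Big(Kw_k-\sum_{l\ne k}w_l\Big)(\lambda_k)-Kw_k(\lambda)+K\eps P. \]
Since the list is balanced, we may replace $\lambda_k$ by $M$ on the right. The contribution of the rare types to revenue therefore satisfies
\begin{equation}\label{eq:rare}
\frac{\eps}{K}\sum_lP_l\le w_k(M)-w_k(\lambda)+\eps P\qquad\text{for every }k.
\end{equation}

(a) Take a dominant-strategy mechanism with lotteries $\pi_i$ and payments $p_i$. Define $H_i(v_{-i})\in[0,C]$ by the formula above for all rival profiles, ordinary or not. Fix $v^\circ\in T_i$. Incentive compatibility gives $p_i(v',v_{-i})\le p_i(v^\circ,v_{-i})+C$ for every $v'\in T_i$. By \eqref{eq:rare}, conditional on $v_{-i}$, the rare types of bidder $i$ contribute at most
\[ H_i(v_{-i})+\eps\,p_i(v^\circ,v_{-i})+\eps C. \]
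Now average over $v_{-i}$. By the participation constraints, each ordinary type's expected payment is at most her expected value, and in particular that of $v^\circ$ is at most $C$.\footnote{Only interim participation constraints are used here. So all our statements about $D$ remain true if dominant-strategy mechanisms need only satisfy interim participation constraints.} Some rival is rare with probability at most $n\eps$. Total revenue is thus at most $\Psi(\pi)+O(\eps)$, where $\pi$ is restricted to ordinary profiles and the implied constant depends only on $n$ and $C$.

(b) Withholding all goods with a small probability preserves self-selection and changes $\Psi$ by a small amount. We may therefore assume that every $H_i(v_{-i})$ is positive. A bidder receives nothing and pays nothing if any rival reports a rare valuation. Otherwise, an ordinary report $v'$ buys $\pi_i(v',v_{-i})$ at the price $v'(\pi_i(v',v_{-i}))$, and a rare report buys $M$ at the price $H_i(v_{-i})/\eps$. This is feasible.

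Against ordinary rivals, an ordinary type obtains zero from the truth, at most zero from another ordinary report, and negative utility from a rare report once $\eps$ is small. Rare type $k$ obtains $(w_{ik}(M)-H_i(v_{-i}))/\eps$ from any rare report. By the definition of $H_i$, this is at least her value for each ordinary lottery, so it is nonnegative and no misreport improves on it. The mechanism is dominant-strategy, and its revenue is
\[ (1-\eps)^{n-1}\sum_i\E\big[(1-\eps)v_i(\pi_i(v))+H_i(v_{-i})\big]\longrightarrow\Psi(\pi). \]

(c) Every rule is now self-selecting, so by (b) it suffices to bound $B_\eps$ from above. Let $v$ be the unique ordinary profile. In a Bayesian mechanism, let $\bar\pi_i$ be the interim lottery of type $v_i$. Applying \eqref{eq:rare} to the interim menu, together with the participation constraint of $v_i$, bounds the expected payment of bidder $i$ by
\[ v_i(\bar\pi_i)+\min_k\,[w_{ik}(M)-w_{ik}(\bar\pi_i)]+\eps C. \]
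The lottery $\bar\pi_i$ is within $n\eps$ of $\pi_i(v)$ in total variation, so revenue is at most $\Psi(\pi)+O(\eps)$.
\end{proof}

For additive bidders, a lottery matters only through its winning probabilities, and any vectors $x_i\ge0$ with $\sum_ix_i\le\one$ can be implemented. The next lemma shows that, from the auctioneer's point of view, an additive bidder can behave like an agent with any given piecewise linear concave utility.

\begin{lemma}\label{lem:emulate}
For $i=1,\dots,N$, let $G_i:[0,1]^m\to\R$ be a minimum of finitely many affine functions. There are $c>0$ and $\eps$-markets of additive bidders for $m+1$ goods such that, for every nonempty $S\subseteq\{1,\dots,N\}$, both $B_\eps(S)$ and $D_\eps(S)$ converge to
\[ c|S|+\max\Big\{\sum_{i\in S}G_i(x_i):x_i\ge0,\ \sum_{i\in S}x_i\le\one\Big\}. \]
Bidders with the same $G_i$ have the same distribution.
\end{lemma}

\begin{proof}
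Label the goods $0,1,\dots,m$. Give every bidder the single ordinary valuation $v=(0,L,\dots,L)$. For each affine function $a+b\cdot x$ in the definition of $G_i$, put
\[ w=\Big(L+a+\sum_{j=1}^mb_j,\ L-b_1,\ \dots,\ L-b_m\Big) \]
on her list. For large $L$, these vectors are positive and the lists are balanced. A lottery $\lambda$ with winning probabilities $(x_0,x)$ satisfies
\[ v(\lambda)+w(M)-w(\lambda)=(m+1)L+a+b\cdot x-w_0x_0. \]
So $\Psi$ is maximized by withholding good $0$, in which case bidder $i$ contributes $(m+1)L+G_i(x_i)$. Apply Lemma~\ref{lem:rare}(c) and take $c=(m+1)L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}(a)]
By Theorem~\ref{thm:concave}(a), an attainable $g$ is a limit of concave sequences, so it is concave. Conversely, a concave $g$ can be written as $g(n)=\min_k(a_k+b_kn)$, using the lines through consecutive points of its graph. Choose $c_0\ge0$ with $a_k+c_0\ge0$ for all $k$. Apply Lemma~\ref{lem:emulate} with $m=1$ and the common function $G(x)=\min_k[(a_k+c_0)x+b_k]$. Since $G$ is nondecreasing and concave, the maximum for $n$ bidders is $nG(1/n)=g(n)+c_0$.
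\end{proof}

The idea for (b) is the following. Occasionally one bidder strongly prefers the first good, and accommodating her unbalances the lotteries of the others. We choose rare types that make a large imbalance costly and a small one free. Under Bayesian incentives only a bidder's average imbalance would matter. Under dominant strategies the cost is paid profile by profile, and it falls as more bidders share the imbalance. This produces a convex term in revenue, to which we add an arbitrary concave term.

\begin{proof}[Proof of Theorem~\ref{thm:two}(b)]
\emph{Construction.} Write $r=n-1$. Choose $Q>0$ and then $b>0$ so large that
\[ \chi(r)=g(r+1)-g(1)-Qr^2+br \]
is concave and nondecreasing on $\{0,\dots,N-1\}$. Note that $\chi(0)=0$, and put
\[ \bar\alpha=\chi(N-1),\qquad\mu=QN^2,\qquad\Lambda=\bar\alpha+\mu,\qquad V_n=\chi(r)+Qr^2\ge0. \]
Then $V_n=g(n)-g(1)+b(n-1)$. The lines through consecutive points of the graph of $\chi$, together with the horizontal line at height $\bar\alpha$, give a representation
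\[ \chi(r)=\min_k(\alpha_k+\beta_kr),\qquad0\le\alpha_k\le\bar\alpha,\quad\beta_k\ge0, \]
in which one of the pairs $(\alpha_k,\beta_k)$ is $(\bar\alpha,0)$.

For a vector $x=(x^1,x^2)\in[0,1]^2$ of winning probabilities, write $|x|=x^1+x^2$, $y=1-|x|/2$ and $z=(x^1-x^2)/2$. Define
\[ G(x)=\min\Big\{Qy+\mu z,\ \min_k\,[\beta_ky-(\bar\alpha-\alpha_k)z]\Big\}. \]
The pair $(\bar\alpha,0)$ ensures that $G\le0$, and $G(x)=0$ whenever $z=0$. Both $y$ and $z$ are linear functions of $\one-x$, so $G(x)=\min_ld_l\cdot(\one-x)$ for some distinct vectors $d_l\in\R^2$.

Fix $p\in(0,1)$. An ordinary bidder is \emph{neutral} ($\theta=0$) with probability $1-p$ and \emph{tilted} ($\theta=1$) with probability $p$. Her values and her list are
\[ \Big(2L+\frac{\theta\Lambda}{2p},\ 2L-\frac{\theta\Lambda}{2p}\Big)\qquad\text{and}\qquad w_l=L\one+\frac{d_l}{p}. \]
For large $L$, these vectors are positive and the list is balanced. For a rule with winning probabilities $x_i=x_i(\theta)$, write $x_i'=x_i(\theta',\theta_{-i})$. Then
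\begin{equation}\label{eq:psi}
\Psi=\sum_{i=1}^n\E\left[2L|x_i|+\frac{\theta_i\Lambda z_i}{p}+\min_{\theta'\in\{0,1\}}\Big(2L-L|x_i'|+\frac{G(x_i')}{p}\Big)\right].
\end{equation}
Let $\widetilde\Psi=\Psi-2L-2Ln$. The \emph{equal split} $x_i=(1/n,1/n)$ is self-selecting and gives $\widetilde\Psi=0$. We will show that, as $L\to\infty$, the maximum of $\widetilde\Psi$ is asymptotically at most $V_n+O(p)$, and that self-selecting rules achieve $V_n+O(p)$.

\emph{Upper bound.} Since $\Psi$ is concave and invariant under permutations of the bidders, it has a symmetric maximizer $x^L$. Let $u_i=\max_{\theta'}|x_i'|$. Evaluating the minimum in \eqref{eq:psi} at a report that attains $u_i$, and using $G\le0$ and $\sum_i\theta_iz_i\le1$, we find that $x^L$ satisfies
\[ 0\le\widetilde\Psi\le\frac{\Lambda}{p}-L\,\E\Big[\Big(2-\sum_i|x_i|\Big)+\sum_i(u_i-|x_i|)\Big]. \]
All terms in the expectation are nonnegative and every profile has positive probability. Hence any limit point $x$ of $x^L$ is a symmetric rule that always allocates both goods fully, and in which $|x_i|$ does not depend on $\theta_i$. Evaluating the minimum at $\theta'=\theta_i$ instead gives, for every rule,
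\begin{equation}\label{eq:upper}
\widetilde\Psi\le\frac1p\,\E\sum_i\big[\theta_i\Lambda z_i+G(x_i)\big].
\end{equation}
The right side is continuous in the rule and does not involve $L$, so it suffices to bound it at such a limit point.

If no bidder is tilted, the sum in \eqref{eq:upper} is at most zero, and $|x_i|=2/n$ by symmetry. If exactly one bidder is tilted, she therefore also has $|x_i|=2/n$, so she has $y=r/n$ and some $z\le1/n$. When $n\ge2$, each of the $r$ neutral bidders has the same $y$ and has $-z/r$ in place of $z$. For every $k$, the sum is then at most
\[ \Lambda z+[\beta_ky-(\bar\alpha-\alpha_k)z]+r\Big[Qy-\frac{\mu z}{r}\Big]=\alpha_kz+\beta_ky+Qry\le\frac{\alpha_k+\beta_kr+Qr^2}{n}. \]
So it is at most $V_n/n$. This also holds when $n=1$, where $z=0$ and $V_1=0$. Exactly one bidder is tilted with probability at most $np$. Two or more are tilted with probability at most $N^2p^2$, and then the sum is at most $\Lambda$. We conclude that
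\begin{equation}\label{eq:limsup}
\limsup_{L\to\infty}\,\max\widetilde\Psi\le V_n+N^2\Lambda p.
\end{equation}

\emph{Lower bound.} For $n=1$, the equal split gives $\widetilde\Psi=0=V_1$. For $n\ge2$, let $x^\circ=(2/n,0)$ and $x^\bullet=(\one-x^\circ)/r$. Both have $y=r/n$, and their values of $z$ are $1/n$ and $-1/(nr)$. Since $\mu>Qr^2$,
\[ G(x^\circ)=\frac{\chi(r)-\bar\alpha}{n},\qquad G(x^\bullet)=\frac{Qr^2-\mu}{nr},\qquad G(x^\circ)+rG(x^\bullet)=\frac{V_n-\Lambda}{n}\le0. \]
Put $\gamma=-G(x^\circ)/p\ge0$. Use the equal split unless exactly one bidder is tilted. In that case, give her $x^\circ-(\gamma/L,0)$ and give each neutral bidder $x^\bullet+(\gamma/(rL),0)$. For large $L$ this is feasible, tilted bidders always have $z\ge0$ and neutral bidders always have $z\le0$. The rule is therefore self-selecting. Both goods are always allocated, so \eqref{eq:psi} becomes
\[ \widetilde\Psi=\frac{\Lambda}{p}\,\E\sum_i\theta_iz_i+\sum_i\E\min_{\theta'}\Big[\frac{G(x_i')}{p}-L\Big(|x_i'|-\frac2n\Big)\Big]. \]
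The expression in square brackets is zero at the equal split. As $L\to\infty$, it tends to $G(x^\circ)/p+\gamma=0$ for a lone tilted bidder. For a neutral bidder with exactly one tilted rival, it tends to
\[ \frac{G(x^\bullet)}{p}-\frac{\gamma}{r}=\frac{V_n-\Lambda}{pnr}\le0. \]
So the minimum tends to this last quantity when exactly one rival is tilted, which has probability $rp(1-p)^{n-2}$, and tends to zero otherwise. Thus
\begin{equation}\label{eq:liminf}
\lim_{L\to\infty}\widetilde\Psi=(1-p)^{n-1}\Lambda+(1-p)^{n-2}(V_n-\Lambda).
\end{equation}

\emph{Conclusion.} The right sides of \eqref{eq:limsup} and \eqref{eq:liminf} tend to $V_n$ as $p\to0$. Given $\eta>0$, choose $p$ small, then $L$ large, and then $\eps$ small. By Lemma~\ref{lem:rare}(a) and (b), for all $n\le N$ the revenue $D_\eps(n)$ is within $\eta$ of
\[ 2L+2Ln+V_n=g(n)+(2L-g(1)-b)+(2L+b)n. \]
Both coefficients are nonnegative for large $L$.
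\end{proof}

We close this section with the other two hypotheses of Theorem~\ref{thm:concave}(a). One might hope that concavity requires only that goods be substitutes, or that revenue is submodular in a set of heterogeneous additive bidders, as \citet{dughmi2012} prove for one-dimensional types. Neither is true.

\begin{theorem}\label{thm:other}
The following statements hold for $B$, and also with $D$ in place of $B$.
\begin{enumerate}[label=(\alph*)]
\item Consider $2N$ identical goods and valuations that are nondecreasing, concave functions of the number of goods received. Every $g:\{1,\dots,N\}\to\R$ is attainable by $B$, using distributions with two points in their support.
\item Let $g$ be any real function on the nonempty subsets of $\{1,\dots,N\}$, and let $\eta>0$. There are $N$ independent additive bidders for $2^N$ goods, with finitely supported distributions, and constants $c_0,c_1\ge0$ such that $\big|B(S)-c_0-c_1|S|-g(S)\big|<\eta$ for every nonempty $S$.
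\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Let $h(n)=g(n)+a_0+a_1n$. Choose $a_1\ge0$ so that $h$ is nondecreasing, let $b$ be its largest increment, and choose $a_0\ge0$ so that $h(1)\ge Nb$. Define $u$ on $\{0,\dots,2N\}$ by
\[ u(1)=b,\qquad u(2N-j)=h(j+1)-jb\quad(0\le j\le N-1), \]
and $u=0$ elsewhere. Let $w(q)=Cq(4N+1-q)$ and $v=w+u$. For large $C$, both are increasing and concave, and both vanish at zero. With $v$ as the only ordinary valuation and $w$ as the only entry of the list, Lemma~\ref{lem:rare}(c) shows that both revenues converge to
\begin{equation}\label{eq:units}
n\,w(M)+\max\Big\{\sum_{i=1}^nu(q_i):q_i\in\mathbb{Z}_+,\ \sum_{i=1}^nq_i\le|M|\Big\}.
\end{equation}
If no bidder receives more than $N$ goods, the sum is at most $nb\le h(n)$. If one receives $2N-j$ goods with $j\le N-1$, the others contribute at most $b\min\{j,n-1\}$. The sum is then at most $h(j+1)-b\max\{j+1-n,0\}\le h(n)$. Equality holds when $j=n-1$ and each other bidder receives one good. So the maximum is $h(n)$, as required.
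\end{proof}

\begin{proof}[Proof of (b)]
Let $h(S)=g(S)+a_0+a_1|S|$. Choose $a_0\ge0$ so large that $h(S)/|S|\le h(S')/|S'|$ whenever $\emptyset\ne S'\subseteq S$, a condition that does not involve $a_1$. Then choose $a_1\ge0$ so that $h$ is positive and nondecreasing. Index $m=2^N-1$ coordinates by the nonempty sets $T$ of bidders, and apply Lemma~\ref{lem:emulate} with
\[ G_i(x)=\min_{T\ni i}h(T)x_T. \]
It suffices to show that the maximum in that lemma is $h(S)$. Taking $T=S$ gives $\sum_{i\in S}G_i(x_i)\le h(S)\sum_{i\in S}x_{iS}\le h(S)$. Equality holds if, for $i\in S$, we set $x_{iT}=h(S)/(|S|h(T))$ when $i\in T$ and $x_{iT}=0$ otherwise. This is feasible because, whenever $T$ meets $S$,
\[ |T\cap S|\,\frac{h(S)}{|S|}\le h(T\cap S)\le h(T).\qedhere \]
\end{proof}

\begin{remark}
In Theorems~\ref{thm:two} and~\ref{thm:other}, the constants $c_0$ and $c_1$ may be large relative to $g$. The theorems describe the auctioneer's net objective and do not claim that the departures from concavity are a large share of revenue. They can be substantial, however. Take three identical goods, with marginal values $(2,1,1)$ with probability $1-\eps$ and $(1/\eps,1/\eps,0)$ with probability $\eps$. Then \eqref{eq:units} applies with $w(M)=2$ and $(u(1),u(2),u(3))=(1,1,2)$. The optimal revenues from one, two and three bidders converge to $4$, $6$ and $9$.
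\end{remark}

\section{Auction Application}
We now return to the recruiting problem of \citet{watt2021}. The auctioneer pays $c(n)$ to attract $n\ge1$ i.i.d.\ bidders and then designs the auction for that number. Her objective is $g(n)=B(n)-c(n)$, or $g(n)=D(n)-c(n)$ if she requires dominant strategies. The \emph{myopic rule} starts from one bidder and stops at the first $n$ with $g(n+1)\le g(n)$.

\begin{proposition}\label{prop:safe}
Suppose that the bidders are i.i.d.\ matroid bidders whose values have finite means, and that $c$ is convex with $c(n)\to\infty$. For any goods and supplies, $B(n)-c(n)$ is concave, and the myopic rule stops at a finite $n^\ast$ that maximizes it over all $n\ge1$.
\end{proposition}

\begin{proof}
Concavity follows from Theorem~\ref{thm:concave}(a). At most $\sigma=\sum_js_j$ bidders receive anything, and revenue cannot exceed expected surplus. So for every $t>0$,
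\[ B(n)\le\sigma\,\E\max_{i\le n}v_i(M)\le\sigma t+\sigma n\,\E\max\{v(M)-t,0\}. \]
Taking $t$ large shows that $B(n)/n\to0$. A convex $c$ that tends to infinity grows at least linearly, so $g(n)\to-\infty$ and the rule stops at some $n^\ast$. The increments of $g$ are positive before $n^\ast$ and, by concavity, nonpositive from $n^\ast$ onward.
\end{proof}

Unlike its counterpart for the second-price auction, Proposition~\ref{prop:safe} needs neither a monotone hazard rate nor compact support. It does depend on the auctioneer's freedom to use Bayesian mechanisms.

\begin{proposition}\label{prop:unsafe}
For every $\delta>0$, there are i.i.d.\ additive bidders for two goods and a nonnegative affine cost $c$ with the following property. For the objective $D(n)-c(n)$, the myopic rule stops at one bidder with a positive payoff that is less than $\delta$ times the payoff from three bidders. The same holds for the objective $B(n)-c(n)$ with i.i.d.\ bidders who have diminishing marginal values for six identical goods.
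\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:two}(b) or Theorem~\ref{thm:other}(a) with $N=3$, the target sequence $(2,\,1,\,1+3/\delta)$ and $\eta=1/2$. The resulting objective satisfies $g(2)<3/2<g(1)<3$ and $g(3)>3/\delta$.
\end{proof}

With one good, the choice between Bayesian and dominant-strategy incentives has no bearing on how the auctioneer should recruit, since the two revenues coincide. With two goods, it can determine whether an unprofitable marginal bidder is a reason to stop. The distributions used in Theorem~\ref{thm:two}(b) correlate a bidder's values for the two goods, and I do not know whether $D(n)$ must be concave for additive bidders whose values are independent across goods.

\end{document}
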